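# Memory Bounds for Anytime-Valid Monitoring of Interval Models with RIPr Bets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime monitor may run for a very long time, so its memory consumption matters. Kurečka et al. recently proved that a mixture of linear monitors for an interval model has regret $O(\log T)$ over $T$ steps, both for scale bets and for bets given by the reverse information projection (RIPr). The guarantee concerns the exact mixture, which depends on the entire history, whereas their algorithm keeps a fixed number of particles. We show that for RIPr bets no algorithm closes this gap.

We consider a fixed number $d$ of bounded features, bounded parameters, bounded branching, and transition probabilities bounded away from zero. For $d\ge5$, the worst-case memory needed for regret $R$ is $T/R$ bits, up to logarithmic factors, from logarithmic up to linear $R$. The lower bound uses three states and $O(T/R)$ actions, and it applies to every valid monitor. In contrast, $O(\log T)$ bits give logarithmic regret against scale bets, and against RIPr bets on models without uncertainty.

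We also treat environments with independent steps in which some RIPr linear monitor has a small growth rate $g$. About $1/g$ bits suffice for detection in about $1/g$ steps. With $g^{-1+\varepsilon}$ bits, where $d\ge5$ and $1/d\le\varepsilon<1$, the optimal worst-case detection time is $g^{-\Theta(\varepsilon d)}$.

## 1 Introduction

*Monitoring Robust Models by Betting.* A model monitor watches a running system and reports when its behaviour contradicts a formal model. Kurečka, Andriushchenko, Češka, Paoletti and Novotný [10] build such monitors for robust stochastic models out of bets. A parameter vector turns features of the possible successors into weights, and either the scale construction or the RIPr construction turns the weights into a fair bet. They favour RIPr, in part because it places the neutral bet whenever the normalised weights agree with the model [10, Sect. 4.4].

*The Guarantee and the Algorithm.* Theorem 5 of [10] compares a Gaussian mixture of these *linear monitors* with each fixed parameter. On interval models, the mixture falls behind by only $O(\log T)$ in log-wealth, on every trajectory and for either construction. The direct way to evaluate the mixture is to keep all past transitions. Algorithm 1 of [10] instead keeps one counter for each of finitely many particles. It is valid, but the theorem does not cover it.

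*Our Motivation.* The natural improvement would be a monitor with the guarantee of the theorem and the footprint of the algorithm. This looks plausible, since only a few parameters are being learned. One could resample the particles, move them along gradients, or maintain a compact approximation of the posterior. We determine how much any such scheme can achieve. The answer separates the two constructions, which the regret bound of [10] treats alike.

### 1.1 Our Approach and Contributions

All results assume a fixed number $d$ of bounded features, parameters in a cube, bounded branching, and a positive lower bound on the probabilities of possible transitions.

*Memory and Regret.* For $d\ge5$, regret $R$ against RIPr linear monitors requires $\Omega(N/\log N)$ bits, where $N=T/R$, on a model with three states and $O(N)$ actions (Theorem 1). The monitor need not be a betting monitor, and its computation is unrestricted. Restarting the mixture periodically and storing the current block uses $O(N\log^2N+\log T)$ bits (Theorem 2). Hence this naive scheme is optimal up to logarithms.

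*The Source of the Cost.* The lower bound needs both RIPr and uncertainty in the model (Theorem 3). For regret $C\log T$, with $C$ a large enough constant, we obtain the following.

| Bets | Model | Worst-case memory in bits |
|---|---|---|
| Scale | interval | $O(\log T)$ |
| RIPr | no uncertainty | $O(\log T)$ |
| RIPr | interval, $d\ge5$ | $\Omega(T/\log^2T)$ and $O(T\log T)$ |

*Memory and Detection Time.* The cost persists for randomised monitors in environments with independent steps (Theorem 4). Suppose some RIPr linear monitor has growth rate $g$. With about $1/g$ bits, the mismatch can be detected in about $1/g$ steps. For $d\ge5$, any polynomial saving in memory forces a polynomial slowdown in the worst case. Saving a factor $g^{-\varepsilon}$, with $1/d\le\varepsilon<1$, raises the detection time to $g^{-\Theta(\varepsilon d)}$.

*Approach.* The neutral bet lets an RIPr monitor stay inactive except when its parameter lies in a thin slab. The slabs of different transitions carry nearly orthogonal pieces of evidence. With five parameters, there are as many such pieces as there are steps needed to collect one unit of evidence, and we show that they cannot be summarised.

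## 2 Setup and Notation

We fix integers $d\ge1$ and $n\ge3$, and numbers $p_{\min},\alpha\in(0,1/4]$. Positive constants $c,C$, and those in asymptotic notation, may depend on these four values. We write $y_+=\max\{y,0\}$ and $\Theta=[-1,1]^d$.

### 2.1 Interval Models and Linear Monitors

We follow [10]. States and actions come from finite sets. An *interval model* $\delta$ assigns to each history $h_t=(x_0,a_0,\dots,x_t,a_t)$ a nonempty set $\mathcal U=\delta(h_t)$ of next-state distributions, defined by a lower and an upper bound on each probability. The model is *simple* if every $\mathcal U$ is a singleton. A process is *consistent* with $\delta$ if its conditional next-state distributions lie in these sets.

A feature map gives each possible successor $x$ a vector $\varphi_x\in[-1,1]^d$, which may depend on $h_t$. An *instance* is an interval model with a feature map, such that every $\mathcal U$ has at most $n$ possible successors, each with lower bound at least $p_{\min}$. An impossible successor triggers an immediate alarm, so we disregard such transitions.

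For $\theta\in\Theta$, let $q_\theta(x)\propto\exp(\varphi_x\cdot\theta)$ on the possible successors. The scale bet and the RIPr bet are, respectively,
$$e^\theta(x)=\frac{q_\theta(x)}{\max_{p\in\mathcal U}\mathbb E_p[q_\theta]}\qquad\text{and}\qquad e^\theta(x)=\frac{q_\theta(x)}{p^*(x)},\quad p^*=\arg\min_{p\in\mathcal U}\mathrm{KL}(q_\theta\Vert p).$$
Both are *fair*: their expectation is at most one under every $p\in\mathcal U$. The wealth $W_t^\theta$ is the product of the first $t$ payoffs.

### 2.2 Problem Statement

An *$S$-bit monitor* has a memory $Y_t\in\{0,1\}^S\cup\{\mathsf{alarm}\}$, where $\mathsf{alarm}$ is absorbing. The next value $Y_{t+1}$ is an arbitrary function of $Y_t$, $t$, $a_t$, the current uncertainty set and features, and $x_{t+1}$. This function may depend on the instance and on a random seed drawn before the run. The clock, the instance and the seed are not charged to the memory. A monitor is *valid* if, under every consistent process, it ever raises an alarm with probability at most $\alpha$.

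**Definition 1.** A monitor has *regret $R$ up to time $T$* if, with probability at least $1/2$ over the seed, the following holds on every trajectory, for all $t\le T$ and $\theta\in\Theta$:
$$\log W_t^\theta\ge\log(1/\alpha)+R\quad\Longrightarrow\quad Y_t=\mathsf{alarm}.$$

This definition makes sense for monitors that have no wealth process. By [10, Thm. 5], the exact mixture satisfies it with $R=O(\log T)$.

For detection times, call an instance *memoryless* if its uncertainty sets and features depend only on the current action. In a *memoryless environment*, actions are independent and uniform, and the next state is drawn from a distribution depending only on the action. The *growth rate* of $\theta$ is the expected value of $\log e^\theta$ in one step.

**Definition 2.** Let $\tau(g,S)$ be the least $T$ with the following property. Every memoryless instance has a valid $S$-bit monitor that raises an alarm by time $T$ with probability at least $3/4$, in every memoryless environment where some RIPr linear monitor with $\theta\in\Theta$ has growth rate at least $g$.

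## 3 Slab Models

All lower bounds use one family of memoryless instances. Proofs are in Appendix A.

*Example 1.* Give three successors the weights $1$, $e^{y/2}$ and $e^{-y/2}$. The first then has probability $1/3-y^2/36+O(y^4)$. Suppose the model bounds this probability by a number slightly below $1/3$. The RIPr bet is active for $y$ very close to zero and neutral on both sides. If $y$ is linear in $\theta$, the active parameters form a slab.

### 3.1 Construction

Take an integer $M\ge1$ and $\kappa\in(0,\kappa_0]$, where $\kappa_0$ is a small absolute constant. Define the slab half-width $\rho$, the stake $D$ and the rate $v$ by
$$\rho=\frac1{2M},\qquad D=\kappa^2\rho^2,\qquad v=D^2\rho=\kappa^4\rho^5 .$$
The states are $0,1,2$. The $13M^d$ actions are the pairs $a=(u,s)$ with
$$u\in\{\tfrac1M,\tfrac2M,\dots,1\}^{d-1}\times\{1\},\qquad s\in\{\tfrac{2\pi j}{13M}:0\le j<13M\}.$$
For such an action, put $\zeta=1/(1+e^{-\kappa s})$ and
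$$\varphi_0=0,\qquad\varphi_1=\kappa(1-\zeta)u,\qquad\varphi_2=-\kappa\zeta u .$$
Then $q_\theta(0)=H(\kappa\,u\cdot\theta)$, where $H(y)=1/(1+e^{(1-\zeta)y}+e^{-\zeta y})$. The uncertainty set is given by
$$p(0)\in[\tfrac14,b_a],\qquad p(1),p(2)\in[\tfrac14,\tfrac12],\qquad b_a=H(\kappa s)-D/48 .$$
We use only parameters in $\Theta_0=[0,1/d]^d$. We write $z=u\cdot\theta-s$ and $\xi=\mathbb 1[x=0]-b_a$.

**Lemma 1.** *We have $b_a(1-b_a)\ge1/6$. For $\theta\in\Theta_0$, the RIPr bet is $e^\theta(x)=1+\beta\xi$, where $\beta=\beta_a(\theta)\in[0,D/8]$. Moreover, $\beta=0$ if $|z|\ge\rho$, and $\beta\ge D/24$ if $|z|\le\rho/2$.*

### 3.2 Environments

Let $P$ be the memoryless environment with next-state distribution $p_a=(b_a,\frac{1-b_a}2,\frac{1-b_a}2)$. It is consistent with the model. For $\theta\in\Theta_0$, let $Q^\theta$ be the memoryless environment with next-state distribution $p_a(x)(1+\xi f_a(\theta))$, where
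$$f_a(\theta)=\frac DM\sum_{k=M+1}^{2M}\cos(kz).$$
Thus $Q^\theta$ exceeds the bound $b_a$ on the slabs that contain $\theta$. The oscillation outside these slabs hides the excess from coarse averages. It costs the monitor $\theta$ nothing, because its bet is neutral there.

**Lemma 2.** *Let $\theta\in\Theta_0$, and let $\ell=\log e^\theta(x)$ be the log-payoff of one step. Under $Q^\theta$ we have $\mathbb E[\ell]\ge c_0v$, where $c_0=1/3744$. Under both $P$ and $Q^\theta$ we have $|\mathbb E[\ell]|\le2v$ and $\mathbb E[\ell^2]\le4v$.*

One unit of evidence therefore takes about $1/v$ steps. For $\kappa=\kappa_0$ this is of order $M^5$, which is the order of the number of actions when $d=5$.

### 3.3 Indistinguishability

The next lemma says that a small memory retains almost none of this evidence. We write $\mathrm{TV}$ for total variation distance and $\mathbb E_\theta$ for the uniform average over $\Theta_0$.

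**Lemma 3.** *For every $\iota\in(0,1)$ there is $c_\iota>0$ with the following property. Let $T\ge2$, and put*
$$K=1+vT,\qquad r=K^3M^{-d}+\min\{D^2,K^2v\}.$$
*Suppose that $r\,(S+\log T)\log T\le c_\iota$. Then for every deterministic $S$-bit monitor, valid or not, and every initial memory, the laws of $Y_T$ satisfy*
$$\mathbb E_\theta\,\mathrm{TV}\big(P_{Y_T},Q^\theta_{Y_T}\big)\le3\iota .$$

## 4 Memory and Regret

**Theorem 1.** *Let $R\ge1$, and let $N=T/R$ exceed a sufficiently large constant. There is a memoryless instance with three states and $O(N)$ actions on which every valid $S$-bit monitor with regret $R$ up to time $T$ against RIPr linear monitors satisfies*
$$S\ \ge\ c\,\frac{N^{\min\{d,5\}/5}}{\log N}.$$

The proof splits time into phases of about $1/v$ steps. In each phase it perturbs $Q^\theta$ slightly, so that the memory at the end of the phase has *exactly* its law under $P$. The monitor then learns nothing however many phases pass, while $\log W^\theta$ grows by a constant per phase on average.

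The number of actions has to grow with $N$. On a fixed memoryless instance, one counter per transition suffices to evaluate the exact mixture. Theorem 1 says that on slab models the features give essentially no saving over these counters.

For $d\ge5$, the next result matches the bound up to logarithms.

**Theorem 2.** *Let $C\log T\le R\le T/2$ and $N=T/R$. Every instance has a valid deterministic monitor with $O(N\log^2N+\log T)$ bits and regret $R$ up to time $T$ against RIPr linear monitors.*

Replacing RIPr by the scale construction, or removing the uncertainty, makes the log-payoffs concave in $\theta$. A standard online algorithm then applies.

**Theorem 3.** *For $T\ge2$, every instance has a valid deterministic monitor with $O(\log T)$ bits and regret $O(\log T)$ up to time $T$ against scale linear monitors. If the model is simple, the same holds against RIPr linear monitors.*

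*Remark 1.* Any positive amount of uncertainty suffices for the lower bound, even with two states, if $d\ge21$. Fix $\lambda\in(0,1/4]$ and use the single uncertainty set $p(0)\in[\frac12-\lambda,\frac12]$.

Keep the five-dimensional actions and $\Theta_0$. Represent $\theta\in\Theta_0$ by its 21 monomials of degree at most two. Let $\varphi_1=0$, and let $\varphi_0$ be the coefficient vector of the polynomial $y=\kappa^2(\rho^2-z^2)/8$. For $\kappa_0$ small in terms of $\lambda$, the RIPr bet is $1+\beta\xi$ with $b_a=1/2$ and $\beta=2\tanh(y/2)_+$. This satisfies Lemma 1, the only property of the bets used later. Taking $p_a=(\frac12,\frac12)$, we again obtain $S\ge cN/\log N$, with constants depending on $\lambda$.

## 5 Memory and Detection Time

Theorem 1 uses a trajectory adapted to the monitor. We now restrict the environment to be memoryless.

**Theorem 4.** *The following hold for all sufficiently small $g>0$.*

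1. *If $S\ge Cg^{-1}\log^2(1/g)$, then $\tau(g,S)=O(g^{-1}\log(1/g))$.*
2. *Let $d\ge5$, fix $\varepsilon\in(0,1)$, and put $S=\lfloor g^{-1+\varepsilon}\rfloor$. Then*
$$g^{-1-\eta}\ \le\ \tau(g,S)\ \le\ g^{-1-2\varepsilon d},\qquad\eta=\max\Big\{\frac\varepsilon4,\ \frac{d\min\{\varepsilon,1/5\}-1}3\Big\}.$$

*In particular, in part 2 with $\varepsilon\ge1/d$, we have $g^{-\varepsilon d/15}\le\tau(g,S)\le g^{-3\varepsilon d}$.*

For the upper bound in part 2, we cut the parameter space into cells and examine one cell at a time. Within a cell, most transitions have analytic log-payoffs, and these can be added up as a single polynomial. Only the remaining transitions are stored.

Covering $\Theta$ with particles has a cost exponential in $d$. By the lower bound, such a cost is not peculiar to particles: a monitor with memory polynomially below $1/g$ pays it in detection time.

## 6 Related Work

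*Runtime model monitoring.* The models, the linear monitors and the logarithmic regret bound come from [10], the closest work to ours. That paper analyses the per-step running time of its particle algorithm and proves no memory lower bound. Theorem 2 uses its mixture with restarts. Theorem 3 is a finite-precision application of the online Newton step of Hazan, Agarwal and Kale [9].

*Memory–sample trade-offs.* Truncating the likelihood ratio, and stopping at memory states that have learned too much, are ideas from Raz's method [13]. Garg, Kothari and Raz [8] applied that method to distinguishing problems. For noisy parity, Garg, Kothari, Liu and Raz [7] proved a memory bound inversely proportional to the bias and conjectured an inverse-square bound. The recent preprint [16] proves such a bound and extends it to a class of matrices. See also [6, 17, 18] for noisy labels and high-dimensional testing.

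We therefore do not claim the inverse-square dependence on $D$ in Lemma 3 as a new phenomenon. We need a testing statement for signals concentrated on thin slabs, precise enough to apply in dimension five, and we prove it directly. Its matrix step follows Ahlswede and Winter [1].

*Online learning and sketching.* Memory–regret trade-offs are known for unstructured sets of experts [12, 14]. In fixed dimension, polynomial space lower bounds are known for streaming support vector machines and subspace sketches [3, 11]. Those results concern approximating or optimising an objective, whereas our monitors only decide whether to raise an alarm. The functions $f_a$ are a single-scale version of Candès's ridgelets [4].

## 7 Conclusion

Under our boundedness assumptions, logarithmic regret as in [10] is attainable with logarithmic memory for scale bets. For RIPr bets with at least five features, it requires nearly linear memory in the worst case. The cause is the neutral bet, the same property that makes RIPr attractive.

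We have not determined the optimal exponent for $d\le4$, the exact logarithmic factors, or the constant in the exponent of Theorem 4. Our upper bounds count only the memory kept between steps, and their constants may be exponential in $d$.

## A Proofs

### A.1 Additional Notation

For functions on $\Theta_0$, the symbols $\int$, $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ refer to $L^2$ of the uniform probability measure. We write $\mathbb E_a$ for the uniform average over actions.

### A.2 Proofs for Section 3

**Proof of Lemma 1.** Differentiating the denominator of $H$ shows that $H'(\kappa s)=0$. At $(\zeta,y)=(1/2,0)$ we have $H=1/3$ and $H''=-1/18$. By continuity, we can choose $\kappa_0<1$ so that:

- $-H''\in[1/24,1/12]$ on $[0,2\pi\kappa]$ for all actions;
- $b_a$ and all $q_\theta(x)$, for $\theta\in\Theta_0$, lie within $1/100$ of $1/3$.

In particular, $b_a(1-b_a)\in[1/6,1/4]$. Since $u\cdot\theta\in[0,1]$, Taylor's theorem gives
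$$\frac D{48}-\frac{\kappa^2z^2}{24}\ \le\ q_\theta(0)-b_a\ \le\ \frac D{48}-\frac{\kappa^2z^2}{48}.\tag{1}$$

If $q_\theta(0)\le b_a$, then $q_\theta\in\mathcal U$ and the bet is $1$. Otherwise, put $p^*(0)=b_a$ and $p^*(x)=q_\theta(x)(1-b_a)/(1-q_\theta(0))$ for $x=1,2$. By the chain rule for KL divergence, $p^*$ minimises $\mathrm{KL}(q_\theta\Vert p)$ subject to $p(0)\le b_a$. It lies in $\mathcal U$, so it is the projection.

In both cases $e^\theta=1+\beta\xi$, with $\beta=(q_\theta(0)-b_a)_+/(b_a(1-b_a))$. The bounds on $\beta$ follow from (1). ∎

**Lemma 4.** *For all $a$, all $\theta\in\Theta_0$ and all $\chi\in L^2$,*
$$|f_a(\theta)|\le D,\qquad\mathbb E_a[f_a(\theta)^2]=v,\qquad\Vert f_a\Vert^2\le Cv,\qquad\mathbb E_a\langle f_a,\chi\rangle^2\le CvM^{-d}\Vert\chi\Vert^2 .$$

*Proof.* The first claim is clear. Write
$$f_a(\theta)=\frac D{2M}\sum_{M<|k|\le2M}e^{-iks}e^{iku\cdot\theta}.$$
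The functions $s\mapsto e^{-iks}$ are orthonormal on the $13M$ offsets, because distinct values of $k$ differ by at most $4M$. Hence $\mathbb E_a[f_a(\theta)^2]=D^2/(2M)=v$.

The frequencies $\omega=ku$ are $1$-separated in the maximum norm. Indeed, different values of $k$ are separated in the last coordinate. For equal $k$, different directions are separated by at least $|k|/M>1$.

The uniform density on $\Theta_0$ is at most a constant times the standard Gaussian density. Therefore, for any complex coefficients,
$$\Big\Vert\sum_\omega c_\omega e^{i\omega\cdot\theta}\Big\Vert^2\le C\sum_{\omega,\omega'}c_\omega\overline{c_{\omega'}}\,e^{-|\omega-\omega'|^2/2}\le C\sum_\omega|c_\omega|^2,$$
where the last step uses that separation bounds the row sums of the matrix. This gives the third claim.

The dual inequality is $\sum_\omega|\langle e^{i\omega\cdot\theta},\chi\rangle|^2\le C\Vert\chi\Vert^2$. Averaging over $s$ and then over $u$,
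$$\mathbb E_a\langle f_a,\chi\rangle^2=\frac{D^2}{4M^2\,M^{d-1}}\sum_\omega|\langle e^{i\omega\cdot\theta},\chi\rangle|^2\le CvM^{-d}\Vert\chi\Vert^2.\qquad∎$$

**Proof of Lemma 2.** Write $f=f_a(\theta)$. If $\beta>0$, then $|kz|\le1$ for all $k\le2M$, so $f\ge D\cos1\ge D/2$. In particular, $\beta\le|f|$ always.

Under $Q^\theta$ we have $\mathbb E[\xi\mid a]=f\,b_a(1-b_a)$ and $\mathbb E[\xi^2\mid a]\le2b_a(1-b_a)$. Since $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$,
$$\mathbb E[\ell\mid a]\ge b_a(1-b_a)\,\beta\,(f-2\beta)\ge\beta D/24 .$$
Consecutive offsets are less than $\rho$ apart. So for each $u$, at least one of the $13M$ offsets has $|z|\le\rho/2$. This gives $\mathbb E[\ell]\ge D^2/(576\cdot13M)=c_0v$.

Under either environment, $|\mathbb E[\ell]|\le\mathbb E_a[\beta|f|+\beta^2]\le2v$ and $\mathbb E[\ell^2]\le4\mathbb E_a[\beta^2]\le4v$, by Lemma 4. ∎

**Proof of Lemma 3.** All probabilities and expectations are under $P$. Let $\xi_t$ and $f_t$ be the values of $\xi$ and $f_a$ in step $t$. The likelihood ratio $L_t^*(\theta)$ of the memory $Y_t$ under $Q^\theta$ satisfies
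$$L_0^*=1,\qquad L_t^*=\mathbb E[L_{t-1}^*(1+\xi_tf_t)\mid Y_t].$$

*Step 1: truncation.* Put $\Lambda=4K/\iota$ and $L_0=1$. For $t\ge1$, define
$$\tilde L_t=\mathbb E[L_{t-1}(1+\xi_tf_t)\mid Y_t].$$
Let $B_t$ be the event that $\Vert(\tilde L_t-1)_+\Vert>\iota$. Set $L_t=0$ on $B_t$, and $L_t=\min\{\tilde L_t,\Lambda\}$ otherwise. These objects are determined by $Y_t$. By induction,
$$0\le L_t\le\min\{L_t^*,\Lambda\},\qquad\Vert L_t\Vert\le2,\qquad\Vert\tilde L_t\Vert\le4 .$$
The quantity to be bounded is $\mathbb E\int(1-L_T^*)_+$. It is at most
$$\mathbb E\!\int(1-L_T)_+=\mathbb E\!\int(L_T-1)_++1-\mathbb E\!\int L_T .$$
Since $\mathbb E\tilde L_t=\mathbb EL_{t-1}$, telescoping bounds this by
$$\iota+\sum_{t\le T}\mathbb E\!\int(\tilde L_t-\Lambda)_++4\sum_{t\le T}P(B_t).\tag{2}$$

*Step 2: the clipped mass.* Pointwise, $\tilde L_t^2-L_t^2\ge2\Lambda(\tilde L_t-\Lambda)_+$. By Jensen's inequality and Lemma 4,
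$$\mathbb E\Vert\tilde L_t\Vert^2\le(1+v)\,\mathbb E\Vert L_{t-1}\Vert^2\le\mathbb E\Vert L_{t-1}\Vert^2+4v .$$
Summing over $t$, the first sum in (2) is at most $(1+4vT)/(2\Lambda)\le\iota$. It remains to prove that $P(B_t)\le\iota/(4T)$.

*Step 3: a dominating martingale.* Put $w_t=L_{t-1}f_t$ and $Z_t=\sum_{j\le t}\xi_jw_j$. We claim that, pointwise in $\theta$,
$$\tilde L_t\le1+\mathbb E[Z_t\mid Y_t].\tag{3}$$
The input of step $t$ is independent of the past. Hence $\mathbb E[Z_{t-1}\mid Y_{t-1}]$ is unchanged if we also condition on this input. The input and $Y_{t-1}$ determine $Y_t$, so
$$\mathbb E\big[\mathbb E[Z_{t-1}\mid Y_{t-1}]\bigm|Y_t\big]=\mathbb E[Z_{t-1}\mid Y_t].$$
Now (3) follows by induction from $\tilde L_t=\mathbb E[L_{t-1}+\xi_tw_t\mid Y_t]$ and $L_t\le\tilde L_t$.

*Step 4: the increments are nearly orthogonal.* By Lemma 4, $\Vert w_t\Vert^2\le\min\{4D^2,C\Lambda^2v\}$. Applying the last claim of that lemma to $L_{t-1}\chi$ gives
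$$\mathbb E[\langle w_t,\chi\rangle^2\mid\text{past}]\le CvM^{-d}\Lambda^2\Vert\chi\Vert^2 .$$
Since $vT\le K$, there is $r'=Cr/\iota^2$ such that
$$\Vert w_t\Vert^2\le r',\qquad\mathbb E[\langle w_t,\chi\rangle^2\mid\text{past}]\le\frac{r'}T\Vert\chi\Vert^2.\tag{4}$$

Let $V_t=\frac1{r'}\sum_{j\le t}w_j\otimes w_j$ and $\Phi_t=\operatorname{tr}(e^{V_t}-I)$. These operators have finite rank. Apply the Golden–Thompson inequality $\operatorname{tr}e^{V+X}\le\operatorname{tr}(e^Ve^X)$ on the span of $w_1,\dots,w_t$, together with $e^X\preceq I+2X$ for $0\preceq X\preceq I$. This gives
$$\Phi_t\le\Phi_{t-1}+\frac2{r'}\big\langle w_t,(e^{V_{t-1}}-I)w_t\big\rangle+2 .$$
Using (4) on the eigenvectors of $V_{t-1}$, we get $\mathbb E\Phi_t\le(1+2/T)\mathbb E\Phi_{t-1}+2$. Thus $\mathbb E\Phi_T\le7T$.

Put $p_0=\iota^2/(32T^2)$ and $\sigma^2=r'\log(1+7T/p_0)$. By Markov's inequality, there is an event $E$ of probability at least $1-p_0$ on which
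$$\sum_{j\le T}\langle w_j,\chi\rangle^2\le\sigma^2\qquad\text{for all unit vectors }\chi\text{ simultaneously.}$$

*Step 5: a union bound over the memory.* Given the past and the action, $\xi_t$ is centred and lies in $[-1,1]$. By Hoeffding's lemma, for a fixed unit vector $\chi$ and any $\lambda$,
$$\exp\Big(\lambda\langle Z_t,\chi\rangle-\frac{\lambda^2}2\sum_{j\le t}\langle w_j,\chi\rangle^2\Big)$$
is a supermartingale. Taking $\lambda=\iota/(2\sigma^2)$ yields
$$P\big(E\text{ and }\langle Z_t,\chi\rangle>\iota/2\big)\le e^{-\iota^2/(8\sigma^2)}.$$

Fix $t$ with $P(B_t)>0$. For each memory value $y$ on which $B_t$ occurs, let $\chi_y$ be the corresponding function $(\tilde L_t-1)_+$, normalised to unit length. These are at most $2^{S+1}$ deterministic nonnegative functions. By (3), $\mathbb E[\langle Z_t,\chi_y\rangle\mid Y_t=y]>\iota$.

Let $Z^*=\max_y\langle Z_t,\chi_y\rangle$, so that $Z^*\le\Vert Z_t\Vert\le2T$. Then
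$$\frac\iota2P(B_t)\le\mathbb E(Z^*-\iota/2)_+\le2T\big(p_0+2^{S+1}e^{-\iota^2/(8\sigma^2)}\big).$$
If $c_\iota$ is small enough, the hypothesis makes the second term in brackets at most $p_0$. Hence $P(B_t)\le8Tp_0/\iota=\iota/(4T)$, and (2) is at most $3\iota$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 1.** Features can be padded with zeros, so assume $d\le5$. Let $J=\lceil C_1R\rceil$, with $C_1$ large enough that
$$J\ge6144/c_0^2\qquad\text{and}\qquad c_0J/2\ge R+\log(1/\alpha).$$
Take the slab model with $\kappa=\kappa_0$ and the largest $M$ for which $m=\lceil1/v\rceil$ satisfies $Jm\le T$. Then $M=\Theta(N^{1/5})$. We use $J$ phases of $m$ steps each.

Suppose a valid monitor has regret $R$ and $S\le c_1M^d/\log M$. By Markov's inequality, the seeds whose alarm probability under $P$ exceeds $1/2$ have probability less than $1/2$. Fix a seed outside this set for which the regret guarantee holds.

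Choose $\iota$ with $10\sqrt{3\iota}\le c_0/32$. For a single phase we have $K\le3$ and $r=O(M^{-d})$. If $c_1$ is small and $N$ is large, Lemma 3 therefore applies to every phase and every initial memory.

*One phase.* Fix $\theta$, a phase, and the memory at its start. Let $\omega$ be the sequence of actions and states in the phase, and let $y=y(\omega)$ be the resulting memory. Write $P$ and $Q$ for the laws of these variables under $P$ and $Q^\theta$. Let $\Delta$ be the total variation distance between the two laws of $y$. Define
$$Q'(\omega)=Q(\omega)\Big(1-\frac{P(y)}{Q(y)}\Big)_+,\qquad P'(\omega)=P(\omega)\Big(1-\frac{Q(y)}{P(y)}\Big)_+,\qquad\tilde Q=Q-Q'+P'.$$
The measures $Q'\le Q$ and $P'\le P$ both have mass $\Delta$. Hence $\tilde Q$ is a probability distribution, and under it $y$ has exactly the law $P(y)$.

Let $G$ be the increase of $\log W^\theta$ during the phase. By Lemma 2 and $1\le mv\le2$, we have $\mathbb E_Q[G]\ge c_0$, and $\mathbb E[G^2]\le24$ under both $P$ and $Q$. Applying Cauchy–Schwarz to $Q'$ and $P'$, and using $\tilde Q\le Q+P$,
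$$\mathbb E_{\tilde Q}[G]\ge c_0-10\sqrt\Delta,\qquad\mathbb E_{\tilde Q}[G^2]\le48.\tag{5}$$

*All phases.* Draw $\theta$ uniformly from $\Theta_0$, and generate each phase from its distribution $\tilde Q$. Given $\theta$, the memories at the phase boundaries have the same joint law as under $P$. They are therefore independent of $\theta$, and the monitor is silent at time $Jm$ with probability at least $1/2$.

By this independence and Lemma 3, the distance $\Delta_k$ in phase $k$ satisfies $\mathbb E\Delta_k\le3\iota$. By Markov's inequality, $10\sum_k\sqrt{\Delta_k}\le c_0J/4$ with probability at least $7/8$.

By (5) and Chebyshev's inequality for martingales, the total gain falls more than $c_0J/4$ below the sum of its conditional means with probability at most $768/(c_0^2J)\le1/8$. Thus, with probability at least $3/4$,
$$\log W^\theta_{Jm}\ge c_0J/2\ge\log(1/\alpha)+R .$$
Some pair of $\theta$ and trajectory satisfies this inequality while the monitor is silent. This contradicts the regret guarantee. ∎

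**Lemma 5.** *RIPr log-payoffs are bounded by a constant on $\Theta$. For every $m\ge2$:*

1. *There is a set $\Theta_m\subseteq\Theta$ of $m^{O(1)}$ points such that, for each $\theta\in\Theta$, some point of $\Theta_m$ has log-payoff within $1/m$ of that of $\theta$ on every transition.*
2. *Each transition has a code of $O(\log m)$ bits that determines its log-payoff, as a function on $\Theta$, to within $1/m$.*

*Proof.* Boundedness follows from $q_\theta(x)\ge e^{-2d}/n$ and $p^*(x)\ge p_{\min}$. In this range, $F_q(p)=-\sum_xq(x)\log p(x)$ is Lipschitz in $(p,q)$ and strongly convex in $p$, with uniform constants.

Perturb $q$ by at most $\gamma$, and replace $\mathcal U$ by a polytope in the same range at Hausdorff distance at most $\gamma$. The point of $\mathcal U$ nearest to the new minimiser is $O(\gamma)$-optimal for the old problem. By strong convexity, the minimiser moves by $O(\sqrt\gamma)$, and so do the log-payoffs.

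Take $\gamma=c/m^2$. For the first claim, use a grid of mesh $O(\gamma)$. For the second, number the possible successors. Record the number of the observed one, the features, and the at most $n2^n$ vertices of $\mathcal U$, each to accuracy $O(\gamma)$. ∎

**Proof of Theorem 2.** Split time into blocks of length $m=\min\{T,\lceil C_1N\log N\rceil\}$, and store the codes of the current block. Let $\tilde\ell_j(\theta)$ be the decoded log-payoffs.

At each step, bet the average of the exact bets $e^\theta$ over $\theta\in\Theta_m$, with weights proportional to $\exp\sum_j\tilde\ell_j(\theta)$. The sum runs over the earlier steps of the block. This bet is fair.

Replacing the current payoffs by their decoded values changes our log-payoff by at most $1/m$. After this replacement, the product of our payoffs telescopes to $|\Theta_m|^{-1}\sum_\theta\exp\sum_j\tilde\ell_j(\theta)$. So on any prefix of a block, we lose at most $\log|\Theta_m|+3$ against every $\theta\in\Theta$.

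Keep the total log-wealth in a counter of $O(\log T)$ bits, rounding each increment down to a multiple of $1/T$. Raise an alarm if the counter reaches $\log(1/\alpha)$ by time $T$. This is valid by Ville's inequality [10, Thm. 1], and rounding loses at most $1$.

The regret is $O(\lceil T/m\rceil\log m)$, which is at most $R$ for large enough $C_1$ and $C$. The memory is $O(m\log m+\log T)$. ∎

**Proof of Theorem 3.** For the scale bet and the observed successor $x$,
$$-\log e^\theta(x)=\max_{p\in\mathcal U}F_p(\theta),\qquad F_p(\theta)=\log\sum_yp(y)e^{(\varphi_y-\varphi_x)\cdot\theta}.$$
For RIPr on a simple model, the loss is $F_p$ with $p$ uniform, plus a constant.

The gradient and Hessian of $F_p$ are the mean and covariance of $\varphi_y-\varphi_x$ under the tilted distribution. This vector vanishes at $y=x$, which has tilted probability at least a constant $2\gamma$. We take $\gamma\le1/(8d)$. Thus $\nabla^2F_p\succeq2\gamma\,\nabla F_p\nabla F_p^\top$, so $e^{-2\gamma F_p}$ is concave on $\Theta$.

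In step $t$ we bet $e^{\theta_t}$, starting from $\theta_1=0$. Let $\nabla_t$ be the gradient at $\theta_t$ of a maximising $F_p$. For $\theta\in\Theta$, put $y_t=\nabla_t\cdot(\theta_t-\theta)$, so that $|y_t|\le4d$. By concavity, the loss of $\theta_t$ exceeds that of $\theta$ by at most
$$\frac1{2\gamma}\log(1+2\gamma y_t)\le y_t-\frac\gamma2y_t^2 .$$
Round $\nabla_t$ to multiples of $T^{-2}$. This changes the bound by $O(T^{-2})$.

Following [9], put $A_t=I+\sum_{j\le t}\nabla_j\nabla_j^\top$. Obtain $\theta_{t+1}$ by projecting $\theta_t-\gamma^{-1}A_t^{-1}\nabla_t$ onto $\Theta$ in the $A_t$-norm and rounding to multiples of $T^{-2}$. Since $\Vert A_t\Vert=O(T)$,
$$|\theta_{t+1}-\theta|_{A_t}^2\le|\theta_t-\theta|_{A_{t-1}}^2+y_t^2-\frac2\gamma y_t+\frac1{\gamma^2}\nabla_t^\top A_t^{-1}\nabla_t+O(1/T).$$
We have $\sum_t\nabla_t^\top A_t^{-1}\nabla_t\le\log\det A_T=O(\log T)$. Summing therefore bounds the total excess loss on every prefix by $O(\log T)$.

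The memory consists of $\theta_t$, $A_t$ and the counter from the previous proof, which take $O(\log T)$ bits. ∎

### A.4 Proof of Theorem 4

*Lower bounds.* Suppose that $c_0v\ge g$ and that Lemma 3 applies at time $T$ with $\iota=1/12$. Averaged over the seed and over $\theta$, a valid monitor raises an alarm by time $T$ under $Q^\theta$ with probability at most $\alpha+1/4\le1/2$. So this holds for some fixed $\theta$. By Lemma 2, that $\theta$ has growth rate at least $g$, and hence $\tau(g,S)>T$. We make two choices of parameters.

First, use the five-dimensional slab model with $\kappa=\kappa_0$ and the largest $M$ such that $c_0v\ge g$. Then $v$ and $M^{-5}$ are both $\Theta(g)$. For $T=\lceil g^{-1-\varepsilon/4}\rceil$, we get $K=O(g^{-\varepsilon/4})$ and $r=O(g^{1-3\varepsilon/4})$. Thus $r(S+\log T)\log T\to0$, as required.

For the second term in $\eta$, monotonicity in $S$ lets us assume $\varepsilon\le1/5$. We may also assume $\varepsilon d\ge1$, since otherwise the term is negative. Use dimension $d$ and $M=\lfloor g^{-\varepsilon}/\log^2(1/g)\rfloor$. Choose $\kappa$ so that $c_0v=g$. This is allowed because $\kappa^4=g(2M)^5/c_0\to0$. For $T=\lceil g^{-1-(\varepsilon d-1)/3}\rceil$,
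$$K^3M^{-d}=O\big(g\log^{2d}(1/g)\big),\qquad D^2=2Mv=O\big(g^{1-\varepsilon}/\log^2(1/g)\big).$$
Again $r(S+\log T)\log T\to0$.

*A test for one parameter.* We use windows of $m=\lceil C_1g^{-1}\log(1/g)\rceil$ steps and the grid $\Theta_m$ of Lemma 5. Write $\ell=\log e^\theta$ and $\bar\ell=\log\frac{1+e^\theta}2$. The map $\ell\mapsto\bar\ell$ is 1-Lipschitz.

To *test* $\theta$ in a window, compute the sum of its values $\bar\ell$ to within $1$. Raise an alarm if the result is at least $\log(|\Theta_m|/\alpha)+1$. The bet $(1+e^\theta)/2$ is fair. By Markov's inequality and a union bound, testing each grid point in one predetermined window is valid.

Suppose some parameter has growth rate at least $g$. Then some grid point $\theta^*$ has $\mathbb E[\ell]\ge g/2$. Since $\bar\ell=\ell/2+\log\cosh(\ell/2)$ and $|\bar\ell|\le|\ell|\le C$, this point satisfies
$$\mathbb E[\bar\ell]\ge g/4+c\,\mathbb E[\bar\ell^2].$$
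By Chebyshev's inequality, its sum over a window is at least $m\mathbb E[\bar\ell]/2\ge mg/8$, with probability $1-O(1/(mg))$. For large $C_1$ and small $g$, we have $mg/8\ge\log(|\Theta_m|/\alpha)+2$. So the test of $\theta^*$ raises an alarm with probability at least $0.9$.

Storing the codes of one window lets us test all grid points at once with $O(m\log m)$ bits. This proves part 1.

*Cutting the parameter space.* By [10, Lemma 1], $p^*(x)$ is $q_\theta(x)/\mu$ clipped to its interval, for some $\mu>0$. The *pattern* of $\theta$ for an action records which probabilities $p^*(x)$ equal their lower bound, which of the others equal their upper bound, and which are free. There are at most $3^n$ patterns.

Given the action, the pattern and $x$, the payoff has the form $e^\theta(x)=q_\theta(F)/b$, where $F$ and $b\in[p_{\min},1]$ do not depend on $\theta$. Here $F=\{x\}$ if $x$ is at a bound, and $F$ is the set of free successors otherwise.

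The set of parameters with a given pattern is definable in the real exponential field, by one formula whose parameters encode the features, the bounds and the pattern. This field is o-minimal [15]. We use the following cutting lemma, which is [5, Thm. 3.1] with the exponent from [2, Thm. 4.1]:

> For any finite list of subsets of $\mathbb R^d$ defined by instances of a fixed such formula, and any $\Gamma>1$, the space $\mathbb R^d$ can be covered by $O(\Gamma^{2d-1})$ cells, each crossed by at most a $1/\Gamma$ fraction of the sets.

A set *crosses* a cell if the cell meets both the set and its complement. Repeated sets are allowed, by adding a dummy parameter.

Put $\Gamma=g^{-\varepsilon}\log^3(1/g)$, and apply the lemma with $3^n\Gamma$ to all pairs of an action and a pattern. We obtain $O(\Gamma^{2d-1})$ cells. On each cell, the pattern is constant for all but a $1/\Gamma$ fraction of the actions, which we call *exceptional*.

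*Testing a cell.* Assign each grid point to one cell containing it, and devote one window to each cell. For a non-exceptional action, $\bar\ell$ agrees on the cell with the function $\log\frac{1+q_\theta(F)/b}2$.

This function is holomorphic and uniformly bounded for $\operatorname{Re}\theta\in(-2,2)^d$ and $\Vert\operatorname{Im}\theta\Vert_1<1/2$. Indeed, all weights then have argument in $(-1/2,1/2)$, so $q_\theta(F)$ is bounded and has positive real part. Its tensor Chebyshev coefficients on $\Theta$ therefore decay geometrically. Hence it is within $1/m$ of a polynomial with $O(\log^dm)$ bounded Chebyshev coefficients, each a multiple of $m^{-2}$. We keep the sum of these polynomials over the window in $O(\log^{d+1}m)$ bits.

For exceptional actions we store the codes of Lemma 5. We abandon the window if there are more than $10m/\Gamma$ of them. In a memoryless environment this has probability at most $1/10$, by Markov's inequality. Otherwise the stored data suffice to test every grid point of the cell.

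The monitor is valid, and it raises an alarm by the end of the window of $\theta^*$ with probability at least $0.8$. For small $g$, its memory is
$$O\big(m\log m/\Gamma+\log^{d+1}m\big)\le S,$$
and it finishes within $O(m\Gamma^{2d-1})\le g^{-1-2\varepsilon d}$ steps.

Finally, for $\varepsilon\ge1/d$ we have $1+2\varepsilon d\le3\varepsilon d$ and $1+\eta\ge d\min\{\varepsilon,1/5\}/3\ge\varepsilon d/15$. ∎
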